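\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{theorem*}{Theorem}

\newcommand{\calF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\clip}{\operatorname{clip}}

\title{The Last Rejected Edge: A Shorter Proof of the\\ $K$-Bit Cost-Bound Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A router for large language models has to price a call before it knows how long the response will be. The ADP-HT policy of Qin, Yu, Zhang, and Zhang scans a grid of $2^K$ lengths and stops at the first one whose reported exceedance probability is small enough. Their main theorem shows that the resulting cost estimate is conservative and exceeds the true cost quantile by $O(2^{-K}+\sqrt{K/n})$. We prove this theorem, with the same hypotheses and constants, by examining only the cell in which the scan stops. The original proof is already short, so the saving is modest: an auxiliary edge and the steps that concern it disappear. The two endpoints of the cell describe the possible outcomes of the scan exactly, and they give an upper bound on every grid without a coverage condition. The saving is larger for the matching lower bound. We prove it with a better constant from Hoeffding's inequality, without the Dvoretzky--Kiefer--Wolfowitz--Massart inequality or order statistics.
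\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}
\label{sec:intro}

Calls to a large language model (LLM) are billed by the token, and the number of output tokens is random. An operator with a fixed budget therefore needs a cost estimate that is rarely exceeded but is not much larger than necessary. Qin, Yu, Zhang, and Zhang \cite{QYZZ} build such an estimate into their routing policy ADP-HT. At each edge of a grid of response lengths, the policy reports an upper confidence bound on the probability that the response runs longer. It then prices the call at the first edge whose bound meets a given tolerance. Their main theorem controls the amount by which this price overstates the true cost quantile.

Consider a grid that begins at $0$, $200$, $400$, and $600$ tokens, and suppose that estimation error can shift the apparent quantile upward by at most $50$ tokens. The router rejects $400$ and accepts $600$. The acceptance shows that the true quantile is at most $600$. The rejection shows that it is above $350$. The excess is thus below $250$ tokens, which is one cell plus the estimation allowance. This example suggests the question we study: \textit{do one acceptance and one rejection account for the whole $K$-bit trade-off?} They do, and we draw three consequences.

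First, we prove Theorem~1 of \cite{QYZZ} in full from these two facts. The proof takes one paragraph and cites no lemma. It needs no separate treatment of the first cell, and it makes the upper bound strict.

Second, we show that the two facts lose no information. They characterize the edges that can be the first to pass under the assumed confidence band, and the resulting bound is best possible in general. The upper bound also holds outside the core of the grid, with a cell width that the router observes.

Third, we give an elementary proof of the accompanying tightness result \cite[Proposition~1]{QYZZ}. The original uses the Dvoretzky--Kiefer--Wolfowitz inequality with Massart's sharp constant, followed by a separate calculation with order statistics. Ours uses Hoeffding's inequality for both parts. It keeps the hypotheses and the failure probability, and it improves the constant in the lower bound from $1/6$ to $1/5$.

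Section~\ref{sec:related} identifies the earlier ideas that we use. Section~\ref{sec:model} sets up the estimation problem, Section~\ref{sec:method} describes the estimator and compares the two proofs, and Section~\ref{sec:conclusion} closes the main text. Formal statements and complete proofs are in \ref{app:proofs}.

\paragraph{Notation.} We put $[J]=\{1,\ldots,J\}$, $\|x\|_V^2=x^\top Vx$, and $\clip(v)=\min\{1,\max\{0,v\}\}$. Indicators are written $\1\{\cdot\}$, and logarithms are natural.

\section{Literature Review}
\label{sec:related}

The only earlier proof of the theorem that we know is the one in \cite[Section EC.1.2]{QYZZ}. Three older lines of work bear on both that proof and ours.

\subsection{Quantiles from Confidence Bands}

Inverting a confidence band for a distribution function gives a band for its quantiles. Chernozhukov, Fern\'andez-Val, Melly, and W\"uthrich \cite[Theorem~1]{CFMW} state this classical principle in a form that allows discrete outcomes. A lower bound on the density then converts probability error into length error; see, for example, \cite[Appendix A.1.2]{DX}. The theorem of \cite{QYZZ} combines these two steps with rounding to a grid.

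\subsection{First-Acceptance Rules}

Bates, Angelopoulos, Lei, Malik, and Jordan \cite{BALMJ} choose a threshold by comparing upper confidence bounds on a monotone risk with a tolerance. They observe that monotonicity lets concentration at a fixed point control a data-dependent threshold. We use this observation in the tightness proof. Bounding the first accepted trial through the failure of the preceding one is also an old idea. It is the usual way to bound the step size in backtracking line search with Armijo's rule \cite{Armijo}, and we claim only its application here.

\subsection{Concentration for Threshold Estimates}

The confidence band in \cite{QYZZ} is calibrated with the self-normalized bound of Abbasi-Yadkori, P\'al, and Szepesv\'ari \cite{APS}. Flynn, Reeb, Kandemir, and Peters \cite{FRKP} and Kirschner, Krause, Meziu, and Mutn\'y \cite{KKMM} obtain ridge confidence sets more directly by Gaussian mixing. We reproduce the argument of \cite{KKMM} to keep the calibration self-contained. The tightness proof in \cite{QYZZ} rests on Massart's theorem \cite{Massart}, of which Reeve \cite{Reeve} has given a short proof. We avoid that theorem by a union bound and the discretization familiar from the Glivenko--Cantelli theorem.

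\section{Problem Statement}
\label{sec:model}

The theorem concerns one model $a$ at one step $s$, so the budget controller and the retry rule of ADP-HT play no part. We fix $(s,a)$ and a realization of the information $\calF_s$ available before the call. We follow the notation of \cite{QYZZ} but omit these two indices.

\subsection{Costs and Information}

A call returns a random number $\tilde\ell\ge0$ of tokens and costs $\tilde c=c^{\rm in}+\rho\tilde\ell$. The input charge $c^{\rm in}$ and the output price $\rho>0$ are known in advance. The conditional survival function
\[
p(\ell)=\Pr(\tilde\ell>\ell\mid\calF_s)
\]
is nonincreasing and may have jumps.

\subsection{Objective}

For a tolerance $\delta_c\in(0,1)$, the target length and the target cost are
\begin{equation}
q=\inf\{\ell\ge0:p(\ell)\le\delta_c\},\qquad c^{\delta_c}=c^{\rm in}+\rho q.
\label{eq:target}
\end{equation}
We assume that $q$ is finite. The aim is to show that the policy's estimate $\hat c^+$ is exceeded with conditional probability at most $\delta_c$, and that $\hat c^+-c^{\delta_c}$ is small.

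\section{Methodology}
\label{sec:method}

\subsection{The First-Safe-Edge Rule}

For an integer $K\ge1$, let $J=2^K$ and $J_c=J-1$. The grid has edges $0=e_0<e_1<\cdots<e_J$. Its \emph{core} is $[0,e_{J_c}]$, and its largest core spacing is $h_K=\max_{j\in[J_c]}(e_j-e_{j-1})$.

Suppose the model has been called $n\ge1$ times, with features $x_i\in\R^d$ and lengths $\ell_i$. ADP-HT fits one ridge regression per edge, with penalty $\gamma>0$:
\[
V=\gamma I+\sum_{i=1}^n x_ix_i^\top,\qquad
\hat\theta_j=V^{-1}\sum_{i=1}^n x_i\1\{\ell_i>e_j\}.
\]
At the current feature $x$ and confidence scale $\alpha_c>0$, it reports
\begin{equation}
U_j=\min_{1\le i\le j}\clip\bigl(x^\top\hat\theta_i+\alpha_c\|x\|_{V^{-1}}\bigr),\qquad j\in[J].
\label{eq:reported}
\end{equation}
We say that $e_j$ \emph{passes} if $j\ge1$ and $U_j\le\delta_c$. The \emph{selected edge} $e_k$ is the first edge that passes, or $e_J$ if none does. The cost estimate is $\hat c^+=c^{\rm in}+\rho e_k$. Thus
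\begin{equation}
\hat c^+-c^{\delta_c}=\rho(e_k-q),\qquad
\Pr(\tilde c>\hat c^+\mid\calF_s)=p(e_k).
\label{eq:dictionary}
\end{equation}

\subsection{The Cell Where the Scan Stops}

\begin{theorem*}[Informal; Qin, Yu, Zhang, and Zhang]
Suppose the reported bounds are calibrated, the survival function falls at a linear rate just above $q$, and a core with spacing $O(2^{-K})$ covers $q$ and its estimation allowance. With the other parameters fixed,
\[
0\le\hat c^+-c^{\delta_c}=O\bigl(2^{-K}+\sqrt{K/n}\bigr).
\]
\end{theorem*}

Let $t$ be $q$ plus the estimation allowance. The proof in \cite{QYZZ} introduces a second edge, obtained by rounding $t$ up to the core grid. It checks that this edge exists, bounds its distance from $t$, attends to the first cell, and shows that the edge passes. It then compares the selected edge with the second edge and splits the error at $t$.

We work with the selected edge alone. Every edge at or above $t$ passes, and $e_{k-1}$ does not. Hence
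\[
e_{k-1}<t\qquad\text{and}\qquad q\le e_k,
\]
where the second inequality holds because $e_k$ passes. The two edges are one cell apart, which gives the theorem.

\begin{remark}
The calculation showing that an edge above $t$ passes is the one in \cite{QYZZ}. The simplification lies in applying it to an edge that the algorithm has already found, so that nothing has to be constructed or compared. It shortens the original argument and does not rest on a different principle. Proposition~\ref{prop:exact} suggests that little more can be removed, because the two tests that remain express everything the band says about the first passing edge.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The $K$-bit trade-off can be read from the cell in which the scan stops. The accepted endpoint gives coverage, and the rejected endpoint limits the excess. The same reasoning handles arbitrary grids and, together with Hoeffding's inequality, proves order tightness under the calibration of \cite{QYZZ}.

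\emph{Future work.} The factor $\sqrt K$ pays for confidence at all $2^K$ edges, although only one cell matters for a given call. When that cell depends on the fitting data, it would be useful to know how much of this factor a different calibration can avoid.

\newpage
\appendix
\renewcommand{\thesection}{EC.\arabic{section}}
\addtocontents{toc}{\protect\setcounter{tocdepth}{0}}

\section{Formal Statements and Proofs}
\label{app:proofs}

The main theorem is stated in \ref{app:statement} and proved in \ref{app:proof}. Its proof uses nothing from the later subsections, which treat calibration, tightness, and other grids.

\subsection{The Cost-Bound Theorem}
\label{app:statement}

The following is Theorem~1 of \cite{QYZZ}, with one inequality made strict.

\begin{theorem}[$K$-bit cost-bound trade-off]
\label{thm:main}
In the setting of Sections~\ref{sec:model} and~\ref{sec:method}, suppose that three conditions hold at the given history.
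\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{Grid.} There are $\eta\ge0$, $L_Q>0$, and a nondecreasing $L_Q$-Lipschitz function $\mathsf Q:[0,1]\to[0,\infty)$ with $|e_j-\mathsf Q(j/J_c)|\le\eta$ for $0\le j\le J_c$.
\item \emph{Band.} With $r=C_c\sqrt{(A+K\log2)/n}$ for constants $C_c,A>0$,
\begin{equation}
p(e_j)\le U_j\le p(e_j)+r,\qquad j\in[J].
\label{eq:band}
\end{equation}
\item \emph{Margin and core coverage.} There are $\nu,u_0>0$ with $p(q+u)\le\delta_c-\nu u$ for $0\le u\le u_0$. Moreover, $r/\nu\le u_0$ and $q+r/\nu\le e_{J_c}$.
\end{enumerate}
Then a core edge passes, $\Pr(\tilde c>\hat c^+\mid\calF_s)\le\delta_c$, and
\begin{equation}
0\le\hat c^+-c^{\delta_c}<\rho\Bigl(h_K+\frac r\nu\Bigr)
\le\rho\left[\frac{L_Q}{2^K-1}+2\eta+\frac{C_c}{\nu}\sqrt{\frac{A+K\log2}{n}}\right].
\label{eq:explicit}
\end{equation}
If also $h_K\le C_h2^{-K}$, then
\begin{equation}
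0\le\hat c^+-c^{\delta_c}\le
\rho\left[C_h2^{-K}+\frac{C_c\sqrt{A+\log2}}{\nu}\sqrt{\frac Kn}\right].
\label{eq:two-term}
\end{equation}
For fixed $C_h,C_c,A,\nu,\rho$, the excess is therefore $O(2^{-K}+\sqrt{K/n})$, uniformly over the pairs $(K,n)$ that satisfy these conditions.
\end{theorem}

\subsection{Proof from the Last Rejected Edge}
\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every edge $e_j\ge t:=q+r/\nu>0$ passes, since (ii) and (iii) give
\begin{equation}
U_j\le p(e_j)+r\le p(t)+r\le\delta_c.
\label{eq:pass}
\end{equation}
So $e_{J_c}$ passes, $e_k$ is a passing core edge, and $e_{k-1}<t$. Then $p(e_k)\le U_k\le\delta_c$, whence
\begin{equation}
q\le e_k\le e_{k-1}+h_K<q+r/\nu+h_K.
\label{eq:cell}
\end{equation}
By \eqref{eq:dictionary}, these are the coverage claim and the first two inequalities in \eqref{eq:explicit}. For the rest, substitute $h_K\le L_Q/J_c+2\eta$, which follows from (i) by the triangle inequality, and $A+K\log2\le(A+\log2)K$.
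\end{proof}

The formula for $r$ enters only in the last sentence. Thus \eqref{eq:cell} holds for any $r>0$ that satisfies \eqref{eq:band} and (iii).

\subsection{Calibration of the Band}
\label{app:calibration}

Condition (ii) is a hypothesis of the theorem, both here and in \cite{QYZZ}. For completeness, we derive it under the statistical model and with the constants of \cite[Section EC.1.3]{QYZZ}. The argument is the known one from \cite{KKMM}. It uses Ville's inequality \cite{Ville}: a nonnegative supermartingale that starts at $1$ ever reaches a level $z>0$ with probability at most $1/z$.

Let there be $M$ models, and fix the grid before any fitting data are seen. At every step, warm calls included, assume that the choice of model and the features are determined before the response. Assume also that the conditional probability that model $a$ exceeds $e_j$ at feature $x$ is $x^\top\theta_{a,j}$, where $\|x\|\le L_c$ and the fixed vector $\theta_{a,j}$ has norm at most $S_c$. Finally, let $R_c>0$ be such that the centered label $\xi$ of a call at step $u$ satisfies $\E[\exp(\lambda\xi)\mid\calF_u]\le\exp(\lambda^2R_c^2/2)$ for all real $\lambda$. For an integer $N\ge1$, $\kappa>0$, and $\delta_{\rm stat}\in(0,1)$, set
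\begin{equation}
\begin{gathered}
A=1+\frac d2\log\Bigl(1+\frac{NL_c^2}{\gamma d}\Bigr)+\log\frac{M}{\delta_{\rm stat}},\qquad
C_c=\frac{2L_c}{\sqrt\kappa}\bigl(\sqrt2R_c+\sqrt\gamma S_c\bigr),\\
\beta=R_c\sqrt{2(A-1+K\log2)}+\sqrt\gamma S_c.
\end{gathered}
\label{eq:constants}
\end{equation}

\begin{proposition}[Calibration]
\label{prop:calibration}
Take $\alpha_c=\beta$. With probability at least $1-\delta_{\rm stat}$, condition (ii) holds at every pair $(s,a)$ with $1\le n\le N$ and $\lambda_{\min}(V)\ge\kappa n$.
\end{proposition}

\begin{proof}
Fix $(a,j)$, with coefficient $\theta$, labels $y_i$, and ridge estimate $\hat\theta$. For $v\in\R^d$, let
\[
Z_s(v)=\exp\Bigl\{\frac1{2R_c^2}\sum_i\bigl[(y_i-x_i^\top\theta)^2-(y_i-x_i^\top v)^2\bigr]\Bigr\},
\]
where the sum runs over the calls to $a$ before step $s$. Each call multiplies $Z_s(v)$ by $\exp(\lambda\xi-\lambda^2R_c^2/2)$ with $\lambda=x_i^\top(v-\theta)/R_c^2$. So $Z_s(v)$ is a nonnegative supermartingale starting at $1$, and so is its average over $v\sim N(0,R_c^2I/\gamma)$. The ridge objective $\sum_i(y_i-x_i^\top v)^2+\gamma\|v\|^2$ equals its minimum plus $\|v-\hat\theta\|_V^2$. The average is therefore
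\[
\det(V/\gamma)^{-1/2}\exp\Bigl\{\frac{\|\hat\theta-\theta\|_V^2-\gamma\|\theta\|^2}{2R_c^2}\Bigr\}.
\]
By Ville's inequality and a union bound, all $M2^K$ averages stay below $M2^K/\delta_{\rm stat}$ with probability at least $1-\delta_{\rm stat}$. For $n\le N$, the arithmetic--geometric mean inequality gives $\det(V/\gamma)\le(1+NL_c^2/(\gamma d))^d$. On this event, therefore,
\[
\|\hat\theta-\theta\|_V^2\le2R_c^2(A-1+K\log2)+\gamma S_c^2\le\beta^2.
\]
By Cauchy--Schwarz, $x^\top\hat\theta+\beta\|x\|_{V^{-1}}$ exceeds $p(e_j)$ by an amount between $0$ and $2\beta\|x\|_{V^{-1}}\le2\beta L_c/\sqrt{\kappa n}\le r$. Clipping preserves both bounds. So does the minimum in \eqref{eq:reported}, because $p(e_i)\ge p(e_j)$ for $i\le j$.
\end{proof}

\subsection{Tightness from Hoeffding's Inequality}
\label{app:tightness}

We use the instance of \cite[Proposition~1]{QYZZ}. Lengths are independent and uniform on $[0,1]$, the feature is $x=1$, and $\delta_c=1/2$. Thus $p(\ell)=1-\ell$ on $[0,1]$ and $q=1/2$. The edges are $e_j=jh$ for $j\le J_c$, where $h=3/(4J_c)$, and $e_J=1$. In \eqref{eq:constants}, take $M=d=L_c=S_c=\gamma=\kappa=1$, $R_c=1/2$, and $N=n$. This gives
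\[
\alpha_c=\beta=b+1,\qquad r=(2+\sqrt2)\sqrt{\frac{1+2b^2}{n}},\qquad
\text{where}\quad b=\sqrt{\frac12\log\frac{2^K\sqrt{1+n}}{\delta_{\rm stat}}}.
\]
Write $w=\beta/\sqrt n$. We need Hoeffding's inequality \cite{Hoeffding}: for $z>0$, the mean of $n$ independent $[0,1]$-valued variables exceeds its expectation by at least $z$ with probability at most $\exp(-2nz^2)$, and the same holds for the lower tail.

\begin{proposition}[Order tightness]
\label{prop:tight}
Let $\zeta\in(0,1)$ and $\varepsilon=\sqrt{\log(2/\zeta)/(2n)}$. Suppose $\varepsilon+1/n\le w/2$ and $r\le1/4$. With probability at least $1-\zeta$, conditions (i)--(iii) hold with $L_Q=3/4$, $\eta=0$, and $\nu=1$, and
\begin{equation}
\frac\rho5(h+w)\le\hat c^+-c^{1/2}\le\rho(h+2w).
\label{eq:tight}
\end{equation}
If $\delta_{\rm stat}$ is fixed and $n\to\infty$ with $\log n=o(K)$ and $K=o(n)$, then $(\hat c^+-c^{1/2})/(\rho\sqrt{K/n})$ converges in probability to $\sqrt{(\log2)/2}$.
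\end{proposition}

The corresponding bounds in \cite{QYZZ} are $\rho(h+w)/6$ and $2\rho(h+w)$.

\begin{proof}
Let $S(\ell)$ be the fraction of the $n$ observed lengths that exceed $\ell$, and put $\omega=n/(n+1)$. The function $g=\omega S+\sqrt\omega\,w$ is nonincreasing, so $U_j=\min\{1,g(e_j)\}$. It satisfies
\begin{equation}
\omega(S+w)\le g\le S+w.
\label{eq:g}
\end{equation}
Since $\sqrt{1+2b^2}\ge\max\{1,\sqrt2\,b\}$, we have $2w\le r\le1/4$, and hence $\sqrt n\ge8$. Consider the events
\[
\mathcal E_1=\Bigl\{\max_{j\in[J]}|S(e_j)-p(e_j)|\le w-\tfrac1n\Bigr\},\qquad
\mathcal E_2=\Bigl\{S\bigl(\tfrac{1+w}2\bigr)\ge\tfrac{1-w}2-\varepsilon\Bigr\}.
\]

\emph{Probability.} Hoeffding's inequality gives $\Pr(\mathcal E_2^c)\le\zeta/2$. For $\mathcal E_1$, take as test points $e_1,\ldots,e_J$ if $2^K\le n$, and $1/n,2/n,\ldots,1$ otherwise. Their number is $\min\{2^K,n\}\le(2^K)^{2/3}n^{1/3}\le\exp(4b^2/3)$. By monotonicity of $S$, the event $\mathcal E_1$ holds if $|S-p|\le w-2/n$ at every test point. Put $z=\sqrt n(w-2/n)$. Then $z\ge b+3/4$, so $3z^2/2\ge4b^2/3+\log2$. Also $z\ge2\varepsilon\sqrt n$ by hypothesis. Therefore
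\[
\Pr(\mathcal E_1^c)\le2\exp(4b^2/3-2z^2)\le\exp(-z^2/2)\le\zeta/2.
\]

\emph{Upper bound.} On $\mathcal E_1$, inequality \eqref{eq:g} gives
\[
p(e_j)\le\omega\bigl(p(e_j)+1/n\bigr)\le g(e_j)\le p(e_j)+2w.
\]
So \eqref{eq:band} holds with radius $2w$, and hence with radius $r$. Condition (i) holds with $\mathsf Q(u)=3u/4$, and (iii) holds for both radii with $\nu=1$ and $u_0=1/2$. Applying \eqref{eq:cell} with radius $2w$ gives $e_k-1/2<h+2w$.

\emph{Lower bound.} On $\mathcal E_2$, we have $g((1+w)/2)\ge\omega(1/2+1/n)>1/2$. No edge at or below $(1+w)/2$ passes, so $e_k-1/2>w/2$. On $\mathcal E_1\cap\mathcal E_2$, the edge $e_k$ lies in the core, so $e_k-1/2=(3k-2J_c)h/3$ is a positive integer multiple of $h/3$. Thus $5(e_k-1/2)\ge3(h/3)+2(w/2)=h+w$. This proves \eqref{eq:tight}.

\emph{Limit.} In the stated regime, $w\sim\sqrt{K\log2/(2n)}\to0$, while $h$ and $n^{-1/2}$ are $o(w)$. Fix $c\in(0,1)$ and put $\ell_\pm=1/2+(1\pm c)w$. By \eqref{eq:g} and Hoeffding's inequality at these two points, $g(\ell_\pm)=1/2\mp cw+o_P(w)$. With probability tending to one, no edge at or below $\ell_-$ passes, and every edge at or above $\ell_+$ does, including $e_{J_c}=3/4$. Then $\ell_-<e_k=e_{k-1}+h<\ell_++h$. Since $c$ is arbitrary, $(e_k-1/2)/w\to1$ in probability.
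\end{proof}

\subsection{Arbitrary Grids and Exactness}
\label{app:grids}

Take any grid and any reported bounds, monotone or not, that satisfy \eqref{eq:band} with $r>0$. In place of (iii), assume only that $p(t)\le\delta_c-r$ at the single point $t=q+r/\nu$. Then \eqref{eq:pass} still holds. The edge $e_{k-1}$ does not pass, even if the rule falls back to $e_J$. Hence $e_{k-1}<t$ and
\[
\hat c^+-c^{\delta_c}<\rho\bigl(e_k-e_{k-1}+r/\nu\bigr).
\]
The width $e_k-e_{k-1}$ is known to the router. Whenever $e_k$ passes, the excess is also nonnegative and $\Pr(\tilde c>\hat c^+\mid\calF_s)\le\delta_c$. If $t\le e_J$, then $e_k$ does pass, and $e_{k-1}<t$ gives $e_k\le\min\{e_j:e_j\ge t\}$. This is the extension in \cite[Section EC.1.5]{QYZZ}.

The last result shows that the band contains no information about the first passing edge beyond the tests at $e_{k-1}$ and $e_k$.

\begin{proposition}[Possible outcomes of the scan]
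\label{prop:exact}
Fix $p$, the grid, $\delta_c\in(0,1)$, $r>0$, and $m\in[J]$. Some nonincreasing $U\in[0,1]^J$ satisfying \eqref{eq:band} has $e_m$ as its first passing edge if and only if
\[
p(e_m)\le\delta_c\qquad\text{and}\qquad\bigl(m=1\ \text{ or }\ p(e_{m-1})>\delta_c-r\bigr).
\]
\end{proposition}

\begin{proof}
For necessity, apply \eqref{eq:band} at $m$ and, if $m>1$, at $m-1$. For sufficiency, take $U_j=\min\{1,p(e_j)+r\}$ for $j<m$ and $U_j=p(e_j)$ for $j\ge m$.
\end{proof}

For example, take uniform lengths on $[0,1]$, $K\ge2$, $e_j=j/J$, and $r<1/2$. Let $\delta_c=1/2+r-\epsilon$ with $0<\epsilon<1/J$. Condition (i) holds with $\mathsf Q(u)=uJ_c/J$, and (iii) holds with $\nu=1$ and $u_0=r$. Proposition~\ref{prop:exact} allows the selected edge $1/2+1/J$, whose excess length is $h_K+r-\epsilon$. Letting $\epsilon\to0$ shows that the bound $\rho(h_K+r/\nu)$ in \eqref{eq:explicit} cannot be lowered in general on the basis of (i)--(iii).

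\end{document}
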